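# Optimization Landscape of Discrete-time Static Output Feedback from Few Initial States

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stationary points of the static output feedback (SOF) linear quadratic cost depend on the initial state distribution, which in practice is known only through samples. We ask how many samples are needed. For a plant with $n$ states and $d$ outputs, we show that $O((d+\log n)/\epsilon^2)$ subgaussian initial states reproduce the cost within a factor $1\pm\epsilon$ at all stabilizing gains simultaneously. The bound does not involve the number of inputs, a stability margin, or a condition number. The sampled cost is therefore coercive, and gradient descent on it is safe, even when the samples span a very small subspace. We then prove that no learning rule can find a near-optimal gain from fewer samples in the worst case. The term $\log n$ is needed even for a scalar gain. Finally, we show that the larger class of dynamic time-invariant controllers is easier to learn: it needs $\Theta(d/\epsilon)$ Gaussian samples, independently of $n$.

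## I. Introduction

Policy gradient methods improve a controller by running it from random initial states and descending the average cost. The linear quadratic regulator (LQR) is the standard model for their analysis. Under state feedback, one gain is optimal from every initial state, and Fazel *et al.* showed that gradient descent finds it [1].

Static output feedback behaves differently. Since the work of Levine and Athans [2], its cost has been defined as an average over an initial distribution. Convergence of gradient descent to stationary points was proved in continuous time by Fatkhullin and Polyak [3] and in discrete time by Duan *et al.* [4], [5]. Duan *et al.* also showed that the stationary points move with the initial distribution [4, Proposition 1], and advised training on a distribution close to the one met in operation.

This advice raises a question: *how many initial states from operation must one collect?* The estimates in [4] rest on a positive definite initial second moment. They become vacuous for the empirical distribution of fewer than $n$ states.

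The available answers grow with the size of the state or of the gain. Estimating the whole covariance takes $O(n/\epsilon^2)$ samples [6], and this route has recently been used for sampled control losses [7]. General bounds for sampled trace minimization [8] give an additive error on a compact set. They grow with the number $md$ of gain entries, where $m$ is the number of inputs, and with norms that are unbounded on the stabilizing set. Closest in spirit, Razin *et al.* [9] study training on initial states that do not span the state space, for finite-horizon state feedback with an invertible input matrix and no input penalty. Sample bounds such as [10] address a different uncertainty, namely an unknown plant.

This paper proves the following results, each with failure probability $\delta$.

1. With $O((d+\log(n/\delta))/\epsilon^2)$ samples, the sampled cost has relative error at most $\epsilon$ on the entire stabilizing set. Its gradient and Hessian are controlled as well. For a fixed number of outputs, this improves exponentially on covariance estimation.
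2. This order is necessary for every rule that returns a $(1+\epsilon)$-optimal gain, provided $n\ge14$, $d<n$ and $\max\{m,n-d\}\ge d$. This includes plants with a single unmeasured state, as well as plants with a single input.
3. For dynamic time-invariant controllers, the exact order is $(d+\log(1/\delta))/\epsilon$ whenever $d<n$. Time-varying gains need $\Omega(n/\epsilon)$ samples.

These results are statistical. They do not make the global minimum easy to compute; SOF stabilization alone is NP-hard [11], [12].

Several tools are borrowed. The splitting of a sampling error into subspace and residual terms comes from sketched regression [13], and was used for continuous families of subspaces by Mantzel and Romberg [14]. The lower bounds use standard hypothesis testing [15], and one of them uses the constant-gain resonator of Smith and Angell [16]. The bound for dynamic controllers uses the weight construction of Rubio de Francia [17].

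Section II sets up the problem. Section III describes the closed-loop responses and the effect of sampling on them. Section IV contains the main theorems, and Section V concludes.

**Notation:** $\|X\|$, $\|X\|_F$ and $X^*$ are the spectral norm, Frobenius norm and conjugate transpose. The letter $c$ stands for positive absolute constants, and $\asymp$ means equality up to such constants. A sequence $x_t$ has transform $x(z)=\sum_t x_tz^t$. The symbol $\int$ is the average over the unit circle $\mathbb T$, and $\|F\|_2^2=\int\|F\|_F^2$. The real rational matrices without poles in $|z|\le1$ form $\mathcal{RH}_\infty$. The projection $\mathcal P$ deletes the negative powers of $z$ in a Fourier series. For a random variable, $|Y|_p=(\mathbb E|Y|^p)^{1/p}$.

## II. Preliminaries

A *plant* consists of a system and a cost,
$$x_{t+1}=Ax_t+Bu_t,\qquad y_t=Cx_t,\qquad J=\mathbb E_{x_0\sim\mathcal D}\sum_{t\ge0}(x_t^\top Qx_t+u_t^\top Ru_t),$$
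with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$ and $y_t\in\mathbb R^d$. As in [4], $C$ has full row rank, $Q,R\succ0$, and the set $\mathbb K$ of gains for which $u_t=-Ky_t$ is stabilizing is nonempty. We assume $X_0=\mathbb E x_0x_0^\top\succ0$.

For $K\in\mathbb K$, we have $J(K)=\operatorname{Tr}(P_KX_0)$, where
$$P_K=Q+C^\top K^\top RKC+(A-BKC)^\top P_K(A-BKC).$$
The sets $\mathbb K_\alpha=\{K\in\mathbb K:J(K)\le\alpha\}$ are compact [4, Lemma 4].

Given independent samples $x^1,\dots,x^N$ from $\mathcal D$, let $\hat J$ be the cost averaged over these initial states. Thus $\hat J(K)=\operatorname{Tr}(P_K\hat X)$, and we write
$$\hat X=\frac1N\sum_{i=1}^N x^i(x^i)^\top,\qquad \Delta=X_0^{-1/2}\hat XX_0^{-1/2}-I.$$
We call $\mathcal D$ *$\kappa$-subgaussian*, with $\kappa\ge1$, if $\mathbb E\exp((v^\top x_0)^2/\kappa^2)\le2$ whenever $v^\top X_0v=1$. Every centered Gaussian distribution is $2$-subgaussian.

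A *dynamic controller* is a finite-dimensional linear time-invariant system from $y$ to $u$ that starts at rest. Direct feedthrough is allowed. It is stabilizing if the interconnection is internally stable.

**Definition 1.** The sample complexity $N_{\rm s}=N_{\rm s}(n,m,d,\epsilon,\delta)$ is the least $N$ with the following property. Every plant of these dimensions admits a possibly randomized rule that maps $N$ samples to a gain $\hat K\in\mathbb K$ such that
$$\Pr\Big[J(\hat K)\le(1+\epsilon)\min_{\mathbb K}J\Big]\ge1-\delta\quad\text{for every }\mathcal D=\mathcal N(0,X_0).$$
Replacing $\mathbb K$ by the stabilizing dynamic controllers defines $N_{\rm d}$.

The rule knows the plant, so these numbers measure only the price of not knowing $\mathcal D$. Both are zero when $d=n$.

## III. Response and Cost Properties

At each frequency, feedback acts on the initial state only through a $d$-dimensional subspace that does not depend on the controller. This section shows that these subspaces form a short curve, and then bounds the sampling error. Auxiliary probabilistic and analytic facts are collected in Appendix A.

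### A. Closed-loop Responses

The *response* of a stabilizing controller is the matrix function $T$ defined by
$$\begin{bmatrix}Q^{1/2}x(z)\\R^{1/2}u(z)\end{bmatrix}=T(z)X_0^{-1/2}x_0.$$
We write $T_K$ for the response of a gain $K$. By Parseval's identity,
$$J=\|T\|_2^2,\qquad \hat J-J=\int\operatorname{Tr}(T\Delta T^*).\tag{1}$$
Fix $K_0\in\mathbb K$, put $\Phi_K=(I-z(A-BKC))^{-1}$, and define
$$H=C\Phi_{K_0}X_0^{1/2},\qquad S=\begin{bmatrix}zQ^{1/2}\Phi_{K_0}B\\R^{1/2}(I-zK_0C\Phi_{K_0}B)\end{bmatrix}.$$

**Lemma 1 (Response expression).** The responses of the stabilizing dynamic controllers are exactly
$$T=T_{K_0}+S\Theta H,\qquad\Theta\in\mathcal{RH}_\infty.\tag{2}$$
For a gain $K\in\mathbb K$, the parameter $\Theta$ depends smoothly on $K$. At every $z\in\mathbb T$, $H$ has rank $d$ and $S$ has rank $m$.

*Proof.* Substitute $u=-K_0y+v$. Then $x=\Phi_{K_0}(x_0+zBv)$ and $y=HX_0^{-1/2}x_0+Gv$, where $G=zC\Phi_{K_0}B$. The Youla parametrization for a stable system [18, Ch. 12] states that the stabilizing controllers are exactly $v=\Theta(y-Gv)$ with $\Theta\in\mathcal{RH}_\infty$. This gives (2). For a gain $K$,
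$$\Theta=-\big(I-z(K-K_0)C\Phi_KB\big)(K-K_0),$$
which is smooth in $K$. The rank of $H$ is that of $C$. If $Sv=0$, the first block gives $Bv=0$, and the second then gives $v=0$. ∎

Let $\Pi(z)=H^*(HH^*)^{-1}H$. It is an orthogonal projector of rank $d$. Near a lightly damped mode it can change arbitrarily fast, but the total distance it travels is bounded in terms of $n$ alone.

**Lemma 2 (Covering).** There is a set $\mathcal Z\subset\mathbb T$ of at most $9n^5$ points such that every $z\in\mathbb T$ satisfies $\|\Pi(z)-\Pi(z')\|\le1/n$ for some $z'\in\mathcal Z$.

*Proof.* Multiplying $H$ by $\det\Phi_{K_0}^{-1}$ leaves $\Pi$ unchanged and makes $H$ a polynomial of degree less than $n$. By Cramer's rule, the real and imaginary parts of each entry of $\Pi$ are ratios of real trigonometric polynomials of degree at most $dn$, with positive denominator.

Each such ratio takes values in $[-1,1]$. Unless it is constant, it takes each value at most $2dn$ times. Its total variation is therefore at most $4dn$. Hence the curve $z\mapsto\Pi(z)$ has length at most $2n^2\cdot4dn\le8n^4$. Place points along it at spacing $1/n$. ∎

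### B. Sampled Cost Properties

Let $\mathcal T$ be the linear space of functions $aT_{K_0}+UH$, where $a\in\mathbb R$ and $U$ is any continuous $(n+m)\times d$ matrix function on $\mathbb T$. By Lemma 1, it contains every response and every derivative of $T_K$ with respect to $K$.

**Lemma 3 (Uniform sampling error).** Let $\mathcal D$ be $\kappa$-subgaussian and $\epsilon,\delta\in(0,1)$. Suppose that, for a sufficiently large absolute constant $c$,
$$N\ge c\kappa^4\,\frac{d+\log(n/\delta)}{\epsilon^2}.\tag{3}$$
Then, with probability at least $1-\delta$,
$$\Big|\int\operatorname{Tr}(T_1\Delta T_2^*)\Big|\le\epsilon\|T_1\|_2\|T_2\|_2\qquad\text{for all }T_1,T_2\in\mathcal T.\tag{4}$$

*Proof.* Put $F=T_{K_0}(I-\Pi)$, and define
$$Y_1=\sup_{\mathbb T}\|\Pi\Delta\Pi\|,\qquad Y_2=\frac{\|F\Delta\Pi\|_2}{\|F\|_2},\qquad Y_3=\frac{|\int\operatorname{Tr}(F\Delta F^*)|}{\|F\|_2^2},$$
with $Y_2=Y_3=0$ if $F=0$. Let $Y=Y_1+Y_2+Y_3$.

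Since $H(I-\Pi)=0$, each $T_i\in\mathcal T$ has an orthogonal decomposition $T_i=T_i\Pi+a_iF$. Expanding, the left side of (4) is at most
$$Y\prod_{i=1,2}\big(\|T_i\Pi\|_2+|a_i|\|F\|_2\big)\le2Y\|T_1\|_2\|T_2\|_2.$$

It remains to bound $Y$. Set $p=2+\log(n/\delta)$ and $\tau=\kappa^2\phi((d+p)/N)$, where $\phi(s)=\sqrt s+s$. Lemma 6 at each frequency, followed by Minkowski's integral inequality, gives $|Y_2^2|_{p/2}\le c\tau^2$ and $|Y_3|_p\le c\tau$.

By Lemma 2,
$$Y_1\le\max_{\mathcal Z}\|\Pi\Delta\Pi\|+\frac2n\|\Delta\|.$$
By Lemma 6, the first term has $p$-norm at most $(9n^5)^{1/p}c\tau\le c\tau$. The second has $p$-norm at most $cn^{-1}\kappa^2\phi((n+p)/N)\le c\tau$. Thus $|Y|_p\le c\tau$. Markov's inequality gives $Y\le c\tau$ with probability at least $1-e^{-p}\ge1-\delta$. Under (3), this bound is at most $\epsilon/2$. ∎

## IV. Sample Complexity Analysis

We first apply Lemma 3 to the SOF landscape. We then show that its sample size is optimal, and finally vary the class of controllers.

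### A. Convergence of the Sampled Landscape

Let $T'_K[Z]$ and $T''_K[Z]$ be the first two derivatives of $T_K$ in the direction $Z$. Put
$$\Lambda(K)=\max_{\|Z\|_F=1}\big(\|T'_K[Z]\|_2^2+\|T_K\|_2\|T''_K[Z]\|_2\big).$$
This is a continuous function on $\mathbb K$ that does not depend on the samples.

**Theorem 1.** Let $\mathcal D$ be $\kappa$-subgaussian, and suppose (3) holds. With probability at least $1-\delta$, every $K\in\mathbb K$ satisfies
$$(1-\epsilon)J(K)\le\hat J(K)\le(1+\epsilon)J(K),\tag{5}$$
$$\|\nabla\hat J(K)-\nabla J(K)\|_F\le2\epsilon\sqrt{J(K)\Lambda(K)},\qquad\|\nabla^2\hat J(K)-\nabla^2J(K)\|\le2\epsilon\Lambda(K).\tag{6}$$
On the same event, (5) holds for every stabilizing dynamic controller.

*Proof.* Inequality (5) follows from (1) and (4). For (6), differentiate (1) once and twice in the direction $Z$. Apply (4) to the pairs $(T'_K,T_K)$, $(T'_K,T'_K)$ and $(T''_K,T_K)$. ∎

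Gradient descent can now be analyzed in the manner of [4, Theorem 1], although $\hat X$ may be singular.

**Corollary 1.** Let $\epsilon\le1/3$, $\alpha=J(K_0)$ and $\Lambda=\max_{\mathbb K_{2\alpha}}\Lambda(K)$. On the event of Theorem 1, $\hat J$ has compact sublevel sets in $\mathbb K$, and each of its global minimizers $\hat K$ satisfies
$$J(\hat K)\le(1+3\epsilon)\min_{\mathbb K}J.$$
For $0<\eta\le1/(3\Lambda)$, the iterates $K_{i+1}=K_i-\eta\nabla\hat J(K_i)$ remain in $\mathbb K_{2\alpha}$, and
$$\min_{0\le i<k}\|\nabla J(K_i)\|_F\le\sqrt{\frac{3\alpha}{\eta k}}+3\epsilon\sqrt{\alpha\Lambda}.$$

*Proof.* The first two claims follow from (5) and $(1+\epsilon)/(1-\epsilon)\le1+3\epsilon\le2$. The same inequalities place $\{\hat J\le\hat J(K_0)\}$ inside $\mathbb K_{2\alpha}$. On that set $\|\nabla^2J\|\le2\Lambda$ by (1), so $\|\nabla^2\hat J\|\le3\Lambda$.

Suppose $\hat J(K_i)\le\hat J(K_0)$ and $\nabla\hat J(K_i)\ne0$. Let $s>0$ be the largest step for which the segment from $K_i$ to $K_i-s\nabla\hat J(K_i)$ lies in the compact set $\{\hat J\le\hat J(K_i)\}$. The two endpoints have equal sampled cost, so Taylor's formula forces $s\ge2/(3\Lambda)>\eta$. Taylor's formula on this segment then gives
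$$\hat J(K_{i+1})\le\hat J(K_i)-\tfrac\eta2\|\nabla\hat J(K_i)\|_F^2.$$
Sum over $i$, use $\hat J(K_0)\le4\alpha/3$, and apply (6). ∎

### B. Optimality of the Sample Size

From now on, $\epsilon\le1/200$ and $\delta\le1/4$. We construct distributions that are hard to tell apart but share no near-optimal gain. Lemma 9 turns such a family into a lower bound. It also allows semidefinite weights and covariances in the constructions.

Let $V,V'$ be real orthogonal projectors of equal rank at most two, and let $\gamma\le1/2$. The Kullback–Leibler (KL) divergence of $\mathcal N(0,I-\gamma V)$ from $\mathcal N(0,I-\gamma V')$ is
$$\tfrac12\operatorname{Tr}\big[(I-\gamma V')^{-1}(I-\gamma V)-I\big]\le\frac{\gamma^2}{1-\gamma}\le2\gamma^2.\tag{7}$$

**Lemma 4 (Dependence on the state dimension).** If $n-d\ge6$, then $N_{\rm s}\ge c\log((n-d)/\delta)/\epsilon^2$.

*Proof.* We use a resonator whose frequency is tuned by a scalar gain [16]. Let $L=n-d-1$ and $0<r<1$. The plant has $L+2$ states, with
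$$x_{(1)}^+=x_{(2)}+u,\qquad x_{(2)}^+=x_{(3)}-rx_{(1)},\qquad x_{(i)}^+=x_{(i+1)}\ \ (3\le i\le L+1),\qquad x_{(L+2)}^+=0.$$
The output is $y=x_{(1)}$, and the stage cost is $\frac{1-r}2y^2$. The stabilizing set is $|K|<1+r$.

For $g\in\mathbb R^L$, put $g(z)=\sum_{i=0}^{L-1}g_iz^i$, and let $x_0$ be the coefficient vector of $(1-z^2)g(z)$. Then $y(z)=(1-z^2)g(z)/(1+Kz+rz^2)$, so
$$x_0^\top P_Kx_0=\int|g(z)|^2\nu_K(z),\qquad \nu_K(z)=\frac{1-r}2\left|\frac{1-z^2}{1+Kz+rz^2}\right|^2.$$
The function $a(z)=(r+Kz+z^2)/(1+Kz+rz^2)$ is stable, has modulus one on $\mathbb T$, and satisfies $a(0)=r$. Since $\nu_K=|1-a|^2/(2-2r)$, we obtain $\int\nu_K=1$ for every stabilizing $K$.

For $1\le j\le M=\lfloor(L-1)/2\rfloor$, put $\omega_j=2\pi j/L$. Let $V_j$ project onto the span of $(\cos t\omega_j)_{t<L}$ and $(\sin t\omega_j)_{t<L}$. These planes are mutually orthogonal. Under the $j$th distribution, let $g\sim\mathcal N(0,I-\gamma V_j)$ with $\gamma=6\epsilon$. With $f(z)=L^{-1/2}(1,z,\dots,z^{L-1})^\top$, the cost is
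$$J_j(K)=L\big(1-\gamma s_j(K)\big),\qquad s_j(K)=\int\|V_jf\|^2\nu_K,\qquad\sum_js_j(K)\le1.$$
For $b=L(1-2\gamma/3)$, the sets $\{J_j\le b\}=\{s_j\ge2/3\}$ are therefore pairwise disjoint.

Take $K_j=-(1+r)\cos\omega_j$. Then
$$\nu_{K_j}(e^{\mathrm i\omega})\le\frac{2(1-r)}{(\cos\omega-\cos\omega_j)^2}.$$
As $r\to1$, this probability density concentrates at $\pm\omega_j$, where $\|V_jf\|=1$. Fix $r$ such that $s_j(K_j)\ge5/6$ for all $j$. Then $(1+\epsilon)J_j(K_j)<b$. Since $M-1\ge\max\{1,(n-d)/7\}$, Lemma 9 and (7) give the claim. ∎

In this example the landscape is exactly flat when $g$ is white. The learner must locate the quietest of about $L/2$ frequencies, which accounts for the logarithm.

**Lemma 5 (Dependence on the output dimension).** If $9\le d<n$ and $\max\{m,n-d\}\ge d$, then $N_{\rm s}\ge c(d+\log(1/\delta))/\epsilon^2$.

The proof, in Appendix B, builds plants whose optimal gain points along the least excited direction of the initial state.

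**Theorem 2.** Let $n\ge14$, $1\le d<n$ and $\max\{m,n-d\}\ge d$. Then
$$N_{\rm s}\asymp\frac{d+\log(n/\delta)}{\epsilon^2},$$
and minimizing the sampled cost attains this order.

*Proof.* The upper bound is Corollary 1. Since $n\ge14$, at least one of Lemmas 4 and 5 applies. If the first does not, then $n-d\le5$. If the second does not, then $d\le8$. In every case the lower bound follows from $\log n\le d+\log(n-d)$. ∎

In particular, the order of (3) cannot be improved.

### C. Influence of the Controller Class

Enlarging a class of policies usually makes it harder to learn. Here, adding controller memory removes the dependence on $n$ and one power of $1/\epsilon$. The proof cannot rely on the uniform bound (5), since Lemma 4 shows that this bound requires the term $\log n$. A weighted norm inequality shows instead that poorly sampled frequencies do little harm.

**Theorem 3.** For all $m\ge1$ and $1\le d<n$,
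$$N_{\rm d}\asymp\frac{d+\log(1/\delta)}{\epsilon},$$
and minimizing the sampled cost over stabilizing dynamic controllers attains this order.

*Proof.* We begin with the upper bound. Let $p=2+\log(1/\delta)$ and $N\ge c(d+p)/\epsilon$, with $c$ sufficiently large.

We use spectral factorization [18]: a real rational matrix function that is positive definite on $\mathbb T$ can be written as $OO^*$, and also as $\tilde O^*\tilde O$, with the factors and their inverses in $\mathcal{RH}_\infty$. Absorbing such factors into $\Theta$ in (2), we may assume $S^*S=I$ and $HH^*=I$. Then $\Pi=H^*H$.

The choice $\Theta=-\mathcal P(S^*T_{K_0}H^*)$ gives a response $E$ with $\mathcal P(S^*EH^*)=0$. All responses have the form $E+SDH$ with $D\in\mathcal{RH}_\infty$, and
$$J=\|E\|_2^2+\|D\|_2^2.\tag{8}$$
With $W=H(I+\Delta)H^*$, the sampled cost is
$$\hat J=\text{const}+2\operatorname{Re}\int\operatorname{Tr}(S^*E\Delta H^*D^*)+\int\operatorname{Tr}(DWD^*).$$

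Put $\ell(z)=1/\lambda_{\min}(W(z))$. By Lemma 7, $|\ell(z)|_{4p}\le c$ for every $z$, so $\int\ell<\infty$ almost surely. As $1/\ell$ is Lipschitz on $\mathbb T$, it then has no zero. Hence $W=OO^*$ with $O,O^{-1}\in\mathcal{RH}_\infty$ and $\|O^{-1}\|^2=\ell$. Completing the square shows that $\hat J$ has the unique minimizer
$$\hat D=-\mathcal P(f)\,O^{-1},\qquad f=S^*E\Delta H^*(O^*)^{-1}.$$

Apply Lemma 8 to the deterministic function $\sigma(z)=\|E(z)\|_F$, and call the resulting weight $w$. Put $\zeta=\|E\Delta\Pi\|_F/w$. Then $\|f\|_F^2\le\ell\zeta^2w^2$. Since $w\ge\sigma$, Lemma 6 gives $|\zeta(z)|_{8p}\le c\sqrt{(d+p)/N}$. By the Cauchy–Schwarz inequality and Lemma 8,
$$\begin{aligned}\|\hat D\|_2^2\le\int\ell\,\|\mathcal Pf\|_F^2&\le\Big(\int\ell^2w^2\Big)^{1/2}\Big(\int\|\mathcal Pf\|_F^4\,w^{-2}\Big)^{1/2}\\&\le c\Big(\int\ell^2w^2\Big)^{1/2}\Big(\int\ell^2\zeta^4w^2\Big)^{1/2}.\end{aligned}$$
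At each frequency, $|\ell^2|_p\le c$ and
$$|\ell^2\zeta^4|_p\le|\ell|_{4p}^2|\zeta|_{8p}^4\le c\big((d+p)/N\big)^2.$$
The Cauchy–Schwarz and Minkowski inequalities therefore yield
$$\big|\,\|\hat D\|_2^2\,\big|_p\le c\,\frac{d+p}N\int w^2\le c\,\frac{d+p}N\|E\|_2^2.$$
By Markov's inequality, $\|\hat D\|_2^2\le\epsilon\|E\|_2^2$ with probability at least $1-\delta$. Together with (8), this proves the upper bound.

For the lower bound, take a measured state $g\in\mathbb R^d$ and an unmeasured scalar $h$, with $g^+=0$, $h^+=h/2+u$ and stage cost $h^2$. Let $h_0=\theta^\top g_0+\xi$, where $(g_0,\xi)$ is standard Gaussian and $\|\theta\|^2\le128\epsilon$.

All inputs are linear functions of $g_0$. Write the first as $u_0=-\hat\theta^\top g_0/2$. Counting the response to $\xi$ and the first two terms of the response to $g_0$ gives
$$J_\theta\ge J_\theta^\star+\tfrac14\|\theta-\hat\theta\|^2,\tag{9}$$
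where $J_\theta^\star=4/3+\|\theta\|^2<2$ is attained by the gain $\theta^\top/2$. Thus $J_\theta\le J_\theta^\star+2\epsilon$ implies $\|\theta-\hat\theta\|\le\sqrt{8\epsilon}$.

By comparing volumes, the ball of radius $4\sqrt{8\epsilon}$ contains at least $2^d$ points $\theta$ at mutual distances greater than $2\sqrt{8\epsilon}$. The KL divergences are $\|\theta-\theta'\|^2/2\le256\epsilon$. Lemma 9 completes the proof. ∎

Time invariance is essential to both upper bounds.

**Proposition 1.** Let $1\le d<n$. If $\mathbb K$ in Definition 1 is replaced by the exponentially stabilizing gain sequences $u_t=-K_ty_t$, with an infimum in place of the minimum, then the sample complexity is at least $c(n+\log(1/\delta))/\epsilon$.

*Proof.* The preceding construction still gives $c(d+\log(1/\delta))/\epsilon$. Now let $q=n-d$, and store a standard Gaussian $g\in\mathbb R^q$ in a delay line whose scalar output is $g_1,\dots,g_q,0,0,\dots$. Let $h^+=ah+u$ with $a=2^{-1/q}$. Take $h_0=\theta^\top g+\xi$ and stage cost $(1-a^2)h^2$. Summing the cost gives
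$$J_\theta=1+\sum_{i=1}^q(1-a^{2i})\theta_i^2+\sum_{i=1}^qa^{2i}(\theta_i-a^{-i}K_{i-1})^2.$$
Since $a^{2i}\ge1/4$, inequality (9) holds with $\hat\theta_i=a^{-i}K_{i-1}$ and an attained optimal cost $J_\theta^\star<2$. The same packing argument gives $c(q+\log(1/\delta))/\epsilon$. Take the larger of the two bounds. ∎

## V. Conclusion

Although the SOF landscape depends on an $n\times n$ initial second moment, $O((d+\log n)/\epsilon^2)$ sampled initial states determine it to relative accuracy $\epsilon$, all the way to the stability boundary. This order is also necessary in the worst case. The sample complexity is not monotone in the controller class: it falls to $\Theta(d/\epsilon)$ for dynamic time-invariant controllers and is $\Omega(n/\epsilon)$ for time-varying gains.

One regime is not fully settled. The plant used for (9) has one input and a static optimal controller. Together with Lemma 4, it shows that $d+\log(n/\delta)$ is the correct order of $N_{\rm s}$ at fixed $\epsilon$ for all $m\ge1$ and $d<n$. When both $m$ and $n-d$ are much smaller than $d$, we have not determined whether the term $d/\epsilon^2$ can be improved to $d/\epsilon$.

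## Appendix

### A. Intermediate Lemmas

**Lemma 6.** Let $\mathcal D$ be $\kappa$-subgaussian and $p\ge2$. Let $\Pi$ be a fixed orthogonal projector on $\mathbb C^n$ of rank $k\ge1$, and let $F$ be a fixed complex matrix with $n$ columns. With $\phi(s)=\sqrt s+s$ and $\tau=\kappa^2\phi((k+p)/N)$,
$$\big|\,\|\Pi\Delta\Pi\|\,\big|_p\le c\tau,\qquad\big|\,\|F\Delta\Pi\|_F\,\big|_p\le c\tau\|F\|_F,\qquad|\operatorname{Tr}(F\Delta F^*)|_p\le c\tau\|F\|_F^2.$$

*Proof.* Multiplying the samples by independent random signs does not change $\Delta$, so we may assume that they are centered. For real $\Pi$, the covariance bound [6, Theorem 4.6.1] states that
$$\|\Pi\Delta\Pi\|\le c\kappa^2\phi((k+t)/N)$$
with probability at least $1-2e^{-t}$. A complex subspace of dimension $k$ lies in the complexification of a real subspace of dimension at most $2k$, so the same bound holds for complex $\Pi$. Integrating the tail proves the first claim.

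For a row $f$ of $F$, let $\Pi_f$ project onto the span of $f^*$ and the range of $\Pi$. Then
$$\|f\Delta\Pi\|\le\|f\|\|\Pi_f\Delta\Pi_f\|,\qquad |f\Delta f^*|\le\|f\|^2\|\Pi_f\Delta\Pi_f\|.$$
Apply the first claim to $\Pi_f$. Sum the squares of the left inequality in $L^{p/2}$, and sum the right inequality in $L^p$. ∎

**Lemma 7.** Let $\mathcal D=\mathcal N(0,X_0)$, and let $H\in\mathbb C^{d\times n}$ be fixed with $HH^*=I$. If $p\ge1$ and $N\ge4d+8p$, then $\ell=1/\lambda_{\min}(H(I+\Delta)H^*)$ satisfies $|\ell|_p\le c$.

*Proof.* Pass to a real subspace as above, adding independent Gaussian rows if necessary. This gives $\ell\le N\|G^\dagger\|^2$, where $G^\dagger$ is the pseudoinverse of a real $2d\times N$ standard Gaussian matrix. With $j=N-2d+1\ge5$, [19, Proposition 10.4] states that
$$\Pr\big[\|G^\dagger\|\ge te\sqrt N/j\big]\le t^{-j}\qquad(t\ge1).$$
Since $j\ge N/2\ge4p$, we get $\Pr[(\ell/(4e^2))^p\ge s]\le s^{-2}$ for $s\ge1$. Integrate in $s$. ∎

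**Lemma 8.** For every nonzero $\sigma\ge0$ in $L^2(\mathbb T)$, there is a positive function $w\ge\sigma$ with $\int w^2\le4\int\sigma^2$ such that
$$\int\|\mathcal Pf\|_F^4\,w^{-2}\le c\int\|f\|_F^4\,w^{-2}$$
for all continuous matrix functions $f$ of any size.

*Proof.* Let $\mathcal M$ be the Hardy–Littlewood maximal operator over arcs, and let $c_0$ be its norm on $L^2$. Following [17], set
$$w=\sum_{k\ge0}(2c_0)^{-k}\mathcal M^k\sigma.$$
Then $w>0$, $w\ge\sigma$, $\|w\|_2\le2\|\sigma\|_2$ and $\mathcal Mw\le2c_0w$. Write $\langle\cdot\rangle_I$ for the average over an arc $I$. For $v=w^{-2}$, Jensen's inequality gives
$$\langle v\rangle_I\langle v^{-1/3}\rangle_I^3\le(\operatorname{ess\,inf}_Iw)^{-2}\langle w\rangle_I^2\le4c_0^2.$$
The Hunt–Muckenhoupt–Wheeden theorem [20] bounds the norm of $\mathcal P$ on $L^4(v)$ in terms of the supremum of the left side over arcs. This proves the scalar case. For matrices, apply it to $\sum g_{ij}f_{ij}$ with independent standard complex Gaussians $g_{ij}$, and use $\mathbb E|\sum g_{ij}f_{ij}|^4=2\|f\|_F^4$. ∎

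**Lemma 9.** Fix one of the three controller classes of Section IV. Consider a plant with $Q,R\succeq0$ and dimensions $(n',m',d')$, where $m'\le m$, $d'\le d$ and $n'-d'\le n-d$. Take $M\ge2$ possibly singular centered Gaussian initial distributions, with costs $J_j$ and pairwise KL divergences at most $\chi$.

Suppose there are stabilizing controllers $K_j$ and numbers $b_j>(1+\epsilon)J_j(K_j)$ such that the sets of stabilizing controllers $\{J_j\le b_j\}$ are pairwise disjoint. Then the sample complexity in dimensions $(n,m,d)$ is at least
$$\frac1{4\chi}\log\frac{M-1}\delta.$$

*Proof.* Pad the plant to dimensions $(n,m,d)$ with inputs that have no effect and with states that obey $x^+=0$, of which $d-d'$ are measured. Give these zero weight, and give the new states zero initial value. Each stabilizing controller of the padded plant restricts to one of the original plant with the same costs.

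Next add $\tau I$ to $Q$, $R$ and every covariance. No cost decreases. No KL divergence increases, since we have added independent noise. For small $\tau>0$, the strict inequalities for the $K_j$ persist. We obtain an admissible plant and $M$ nonsingular distributions whose sets of $(1+\epsilon)$-optimal controllers are pairwise disjoint.

Under distribution $j$, a successful rule lands in the $j$th set with probability at least $1-\delta$. Under distribution $1$, it therefore lands in some set $j\ne1$ with probability at most $\delta/(M-1)$. The data processing inequality for this event, with $\delta\le1/4$, gives
$$N\chi\ge(1-\delta)\log\frac{M-1}\delta-\log2\ge\frac14\log\frac{M-1}\delta.\qquad∎$$

### B. Proof of Lemma 5

Let $q=\lfloor(d-1)/4\rfloor\ge2$ and $\gamma=40\epsilon\le1/5$. Choose a largest family $\mathcal V\subset\{\pm q^{-1/2}\}^q$ with $|v^\top v'|<1/2$ for distinct members. Such a pair exists, and by Hoeffding's inequality each member excludes at most a fraction $2e^{-q/8}$ of the cube. Hence $|\mathcal V|\ge\max\{2,e^{q/8}/2\}$.

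In both plants below, the initial state contains a block $g_0\sim\mathcal N(0,\Gamma_v)$, where $\Gamma_v=I-\gamma vv^\top$ and $v\in\mathcal V$. The remaining coordinates are independent of $g_0$, and their law does not depend on $v$. Each gain determines a vector $\beta\in\mathbb R^q$. Put $\varrho=\beta^\top\Gamma_v\beta/\|\beta\|^2$, with $\varrho=1$ if $\beta=0$.

We will find a function $\psi$ with $\psi\le5/2$ and $\psi'\ge1/2$ on $[1-\gamma,1]$, and stabilizing gains $K_v$, such that
$$J_v(K_v)\le\psi(1-\gamma)+\epsilon,\qquad J_v(K)\ge\psi(\varrho)-\epsilon\quad\text{whenever }K\in\mathbb K,\ J_v(K)\le3.\tag{10}$$

This suffices. Indeed, $b=\psi(1-\gamma)+4\epsilon$ satisfies $(1+\epsilon)J_v(K_v)<b<3$. If $J_v(K)\le b$, then $\varrho\le1-\gamma+10\epsilon=1-3\gamma/4$. The lines spanned by $\beta$ and $v$ then meet at an angle of at most $\pi/6$. This is possible for at most one $v\in\mathcal V$, so Lemma 9 and (7) give the claim.

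*Case 1: $m\ge d$.* Take measured states $s,e\in\mathbb R$ and $g\in\mathbb R^q$, and one unmeasured state $h$. With inputs $u\in\mathbb R^q$ and $u'\in\mathbb R$, let
$$s^+=0,\qquad h^+=s,\qquad g^+=u,\qquad e^+=h+u'.$$
The stage cost is $e^2+\|u\|^2/2$. Initially $h_0=0$, while $s_0\sim\mathcal N(0,2)$ and $e_0\sim\mathcal N(0,1)$ are independent.

For any gain, write $u'=\beta^\top g+k_1s+k_2e$, and let $a\in\mathbb R^q$ be the coefficient of $s$ in $u$. Put $t=-(\beta^\top a+k_1k_2)$, so that the coefficient of $s_0$ in $e_2$ is $1-t$. Keeping only contributions from $e_0,u_0,e_1,e_2$ gives
$$\begin{aligned}J_v&\ge1+\|a\|^2+\varrho\|\beta\|^2+2k_1^2+k_2^2+2(1-t)^2\\&\ge1+2\sqrt\varrho\,t+2(1-t)^2\\&\ge1+2\sqrt\varrho-\varrho/2=:\psi(\varrho).\end{aligned}$$
For $\varrho=1-\gamma$ and $t=1-\sqrt\varrho/2$, choose $a=\varrho^{1/4}\sqrt t\,v$ and $\beta=-\varrho^{-1/4}\sqrt t\,v$. Set all other entries of the gain to zero. The closed loop is nilpotent, and equality holds throughout. This proves (10).

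*Case 2: $n-d\ge d$.* One input now suffices. Fix distinct points $z_j=e^{\mathrm i\omega_j}$ with $0<\omega_j<\pi$, for $1\le j\le q$. For $0<r<1$, define the real, stable, strictly causal second-order filters
$$G_j(z)=\mathrm i(1-r)\Big(\frac{\bar z_jz}{1-r\bar z_jz}-\frac{z_jz}{1-rz_jz}\Big).$$
As $r\to1$, we have $G_j(z_j)\to\mathrm i$, and $G_j\to0$ uniformly away from $z_j,\bar z_j$. Also $\sup_{\mathbb T}\sum_j|G_j|\to1$.

For $0<r'<1$, let $q$ autonomous damped oscillators generate
$$\xi_t=\tfrac32\sqrt{1-r'^2}\;r'^{\,t}\sum_j(a_j\cos t\omega_j+b_j\sin t\omega_j),$$
where the $a_j,b_j$ are independent standard Gaussians. The filters start at rest and are driven by $u+\xi$. Add states with $g^+=0$ and $e^+=u+\xi$, where $e_0=0$. Output $j$ is the $j$th entry of $g$ plus the output of $G_j$, and the stage cost is $e^2/q$. This plant is open-loop stable. It has $q$ outputs and $5q+1$ states, and $4q+1\le n-d$.

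Under $u=-\beta^\top y$,
$$(u+\xi)(z)=F_\beta(z)\big(\xi(z)-\beta^\top g_0\big),\qquad F_\beta=\Big(1+\sum_j\beta_jG_j\Big)^{-1}.$$
Let $\pi_j(z)=(1-r'^2)/|1-r'\bar z_jz|^2$ be the Poisson kernel at $r'z_j$. Then $\mathbb E|\xi(z)|^2=\frac98\sum_j(\pi_j(z)+\pi_j(\bar z))$. For stabilizing $\beta$, the function $F_\beta$ lies in $\mathcal{RH}_\infty$ and $F_\beta(0)=1$. Subharmonicity of $|F_\beta|^2$ gives
$$qJ_v=\beta^\top\Gamma_v\beta\,\|F_\beta\|_2^2+\frac94\sum_j\int\pi_j|F_\beta|^2\ \ge\ \beta^\top\Gamma_v\beta+\frac94\sum_j|F_\beta(r'z_j)|^2.\tag{11}$$
In particular, $J_v\le3$ confines $\beta$ to a bounded set that does not depend on $r,r'$.

Let $r'\to1$ and then $r\to1$. Uniformly on that bounded set, the right side of (11), divided by $q$, tends to
$$\bar J_v(\beta)=\frac1q\Big(\beta^\top\Gamma_v\beta+\frac94\sum_j\frac1{1+\beta_j^2}\Big).$$
With $s=\|\beta\|^2/q$, Jensen's inequality yields
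$$\bar J_v(\beta)\ge\varrho s+\frac9{4(1+s)}\ge3\sqrt\varrho-\varrho=:\psi(\varrho).$$

Equality holds, with $\varrho=1-\gamma$, at $\beta_v=\sqrt{qs}\,v$ for $s=\frac3{2\sqrt{1-\gamma}}-1\in(0,1)$. Every entry of $\beta_v$ has modulus $\sqrt s<1$. For $r$ near $1$, the small gain theorem shows that $\beta_v$ is stabilizing and that $F_{\beta_v}$ is uniformly bounded on $\mathbb T$. Dominated convergence gives $\|F_{\beta_v}\|_2\to1$. The equality in (11) now shows that $J_v(\beta_v)\to\psi(1-\gamma)$ in the same iterated limit. Choosing $r$, and then $r'$, sufficiently close to $1$ proves (10). ∎
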